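# How Nonlinearity Reverses the Dependence of the Hessian-Spectrum on Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** In deep linear classifiers trained with MSE loss, sharpness is set by the largest class proportion, so imbalanced data gives sharper solutions. We determine what happens in nonlinear networks, at the solutions selected by weight decay. For whitened, linearly realizable data with class proportions $\alpha_1,\dots,\alpha_K$, the linear law stays exact for two-layer ReLU networks. At every depth $L\ge3$ it is reversed: the top $K$ eigenvalues equal $(\sum_c\sqrt{\alpha_c})^{2-2/L}$ up to logarithmic factors. For equal classes this is $K^{1-1/L}$, whereas the linear theory predicts order $K^{-(1-1/L)}$. From depth four, the reversal holds for every nonlinear activation in a class that includes Tanh and GELU. For ReLU networks we also bound these eigenvalues at every non-zero critical point, on any dataset. At large weight decay and with equal classes, the exponent of this bound is attained whenever the labels correlate non-trivially with a linear function of the inputs.

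## 1 Introduction

The largest eigenvalue of the Hessian, or sharpness, limits the step size of gradient descent [2], and one would like to predict it from the data. Singh, Monzio Compagnoni and Orvieto [11] give such a prediction for linear networks. Suppose the inputs are whitened, and the one-hot labels $Y$, with class proportions $\alpha_1\ge\dots\ge\alpha_K$, are fitted exactly. Then the solution of depth $L$ with balanced layers has sharpness

$$\lambda_1=L\left(\|Y\|_2^2/n\right)^{1-1/L}=L\,\alpha_1^{1-1/L}.\tag{1}$$

A dataset dominated by one class is therefore sharper. They point out that this conflicts with the observation that simple tasks sharpen less [2]. On the evidence of a Tanh experiment, they propose that the conclusion carries over to nonlinear networks.

Balanced layers are what weight decay selects in a linear network, so we study what it selects in a nonlinear one. For ReLU networks of depth $L\ge3$, we prove that the spectral norm in (1) is replaced by the *nuclear* norm:

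$$\lambda_1,\dots,\lambda_K=\tilde\Theta\left(K_{\rm eff}^{\,1-1/L}\right),\qquad K_{\rm eff}:=\|Y\|_*^2/n=\Big(\sum_c\sqrt{\alpha_c}\Big)^2 .\tag{2}$$

The effective number of classes $K_{\rm eff}\in[1,K]$ is largest when the classes are equal. In that case (1) and (2) differ by a factor of about $K^{2-2/L}$.

Precise results on sharpness mostly concern linear networks [1, 7, 11, 16] or two-layer ReLU networks [15]. Two works on the deep unconstrained features model are closest to ours. Garrod and Keating [4] compute Hessian spectra at neural-collapse solutions, and find $K^2$ equal non-zero layer-wise eigenvalues under MSE. Súkeník, Lampert and Mondelli [12] show that these solutions are not optimal with ReLU. They build better ones of rank $\Theta(\sqrt K)$, whose rank is restored by the last nonlinearity. We take that idea from them, reduce the rank to polylogarithmic, and locate the Hessian outliers of the true minimizers without having to describe the minimizers themselves. Jacot [5] relates low-rank solutions to a large tangent kernel as depth tends to infinity. Karakida, Akaho and Amari [6] find one outlier per output in wide networks with random weights.

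## 2 Setup

The inputs $x_1,\dots,x_n\in\mathbb R^d$ are the rows of $X$, scaled so that $\|X\|_2^2=n$. The labels $Y\in\mathbb R^{n\times K}$ are one-hot, with $K\ge2$ and class proportions $\alpha_1\ge\dots\ge\alpha_K>0$. For weights $\theta=(W_1,\dots,W_L)$, the network and its loss are

$$H_0=X,\qquad H_\ell=\phi(H_{\ell-1}W_\ell^\top)\ \ (1\le\ell<L),\qquad F=H_{L-1}W_L^\top,\qquad \mathcal L=\tfrac1{2n}\|F-Y\|_F^2 .$$

Write $R_\ell=\|W_\ell\|_F$ and $Q=\sum_\ell R_\ell^2$. Training with weight decay $\mu>0$ minimizes $\mathcal L_\mu=\mathcal L+\frac\mu2Q$. Constants may depend on $L$ and $\phi$, and a tilde hides powers of $\log K$.

**Assumption 1.** The activation $\phi$ is $\Lambda$-Lipschitz for some $\Lambda\ge1$ and is not linear. It satisfies $0\le\phi(t)/t\le1$ for $t\neq0$, and $(\phi(t)-\phi(-t))/t\to\gamma>0$ as $t\to0$.

This assumption is in force throughout. It covers Tanh, GELU, SiLU and ELU. It also covers the *rectifiers* $\phi(t)=\max\{t,at\}$ with $0\le a<1$, for which we take $\Lambda=1$.

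**Assumption 2.** The labels are linearly realizable: $Y=XM^\top$, where $M^\top=X^\dagger Y$.

This is the zero-loss condition behind (1). It is automatic for linearly independent inputs, and we remove it in Theorem 6. With $M_c$ the rows of $M$, we measure anisotropy by

$$\kappa:=\Big(\sum_c\|M_c\|\Big)^2\Big/K_{\rm eff}.$$

Since $\|XM_c^\top\|^2=n\alpha_c$, the number $\kappa$ lies between $1$ and the condition number of $X^\top X$ on its range. The inputs are *whitened* if all non-zero singular values of $X$ are equal, and then $\kappa=1$.

### 2.1 Bounding the Hessian-spectrum

As in [11], we work with the Gauss-Newton matrix $G=J^\top J/n$, where $J=\partial F/\partial\theta$ is computed by backpropagation. At a kink, $\phi'$ may be given any value in $[-\Lambda,\Lambda]$. The eigenvalues of $G$ are $\lambda_1\ge\lambda_2\ge\cdots$.

Where the network is twice differentiable, $G$ is the Hessian at zero loss. The lower bounds in the next lemma use only the block of $W_L$, which $G$ and the Hessian always share. They therefore hold for the Hessian at non-zero loss too.

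**Lemma 1.** *Let $L\ge3$. For any data and any weights with $\nu:=\|F\|_*/\sqrt n>0$,*

$$\lambda_K\ \ge\ \frac{\nu^4}{R_L^2\prod_{\ell=1}^LR_\ell^2}\ \ge\ \frac{\nu^4}{Q^{L+1}},\tag{3}$$

$$\lambda_j\ \le\ \min\Big\{1,\frac{\max\{K,d\}}j\Big\}\,\Lambda^{2L-2}\sum_{\ell=1}^L\prod_{k\ne\ell}R_k^2\qquad(j\ge1),\tag{4}$$

$$\lambda_{jK}\ \ge\ \frac1{nR_L^2}\sum_{c\ge j}\sigma_c^2(F)\qquad(1\le j\le K).\tag{5}$$

*Here $\sigma_c$ is the $c$-th largest singular value. The sum in (4) is at most $Q^{L-1}$.*

Inequality (3) says that a network producing high-rank outputs from small weights must have $K$ large eigenvalues.

### 2.2 Shallow Networks

**Theorem 2.** *Let $L=2$, let $\phi$ be the ReLU, and let the width be at least $K$. For whitened inputs satisfying Assumption 2, every interpolant of minimum norm has $\lambda_1=2\sqrt{\alpha_1}$.*

With one hidden layer, (1) survives the nonlinearity exactly. The minimizers here are the familiar neural-collapse solutions (cf. [13]).

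## 3 Deep Networks of Small Norm

Fix the widths, and let $Q_*$ be the least value of $Q$ among interpolants. For $\omega\ge1$, call $\theta$ *$\omega$-optimal* if

$$Q\le\omega Q_*\qquad\text{and}\qquad\mathcal L\le K_{\rm eff}/(8K).$$

Minimum-norm interpolants are $1$-optimal. So are all global minimizers of $\mathcal L_\mu$ when $\mu\le K_{\rm eff}/(4KQ_*)$, because they satisfy $\mathcal L_\mu\le\mu Q_*/2$.

**Theorem 3.** *Let $L\ge3$, let Assumption 2 hold, and let $\theta$ be $\omega$-optimal. Put $\Gamma=\omega^{L+1}\kappa^2\rho(K)$, with $\rho$ as follows.*

*(i) If $\phi$ is a rectifier and all hidden widths are at least $CK\log^5K$, then, with $\rho(K)=C\log^{3L+3}K$,*

$$\Gamma^{-1}K_{\rm eff}^{\,1-1/L}\ \le\ \lambda_K\ \le\ \lambda_1\ \le\ \Gamma K_{\rm eff}^{\,1-1/L}.$$

*(ii) For every $\phi$ satisfying Assumption 1 and all sufficiently large widths, with $\rho(K)=K^{o(1)}$,*

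$$\Gamma^{-1}K_{\rm eff}^{\,1-2/(L-1)}\ \le\ \lambda_K\ \le\ \lambda_1\ \le\ \Gamma K_{\rm eff}.$$

*The constant $C$ and the function $\rho$ depend only on $L$ and $\phi$.*

For $L\ge4$, equal classes and bounded $\kappa$, sharpness thus grows polynomially in $K$ for every admissible activation, while it decays polynomially for the linear one. The theorem follows from Lemma 1 and the next bound, which holds at the same widths.

**Proposition 4.** *Under Assumption 2 and for $L\ge3$, rectifiers satisfy $Q_*\le C\log^3K\cdot(\kappa K_{\rm eff})^{1/L}$. In general, $Q_*\le K^{o(1)}(\kappa K_{\rm eff})^{1/(L-1)}$.*

In the construction, the first layer maps each class to a short code. The middle layers amplify the code, which is cheap because it has few coordinates. The last hidden layer expands it into about $K$ well-conditioned features. A linear network must instead carry $K$ coordinates through every layer.

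The same bounds reach beyond the outliers.

**Corollary 5.** *In Theorem 3(i), let the classes be equal, the inputs whitened and $d=O(K)$. Fix $\varepsilon\in(0,1/2)$. Every minimum-norm interpolant satisfies $\lambda_j=\tilde O(K^{2-1/L}/j)$ for all $j$, and*

$$\lambda_j=\tilde\Theta(K^{1-1/L})\quad(j\le K),\qquad\qquad\lambda_j=\tilde\Theta(K^{-1/L})\quad(\varepsilon K^2\le j\le K^2/2).$$

So about $K$ outliers stand above an order of $K^2$ smaller eigenvalues. This resembles the hierarchy measured in trained classifiers [9, 10]. Here it arises under MSE, with isotropic inputs and equal classes, where neither the linear solution nor the collapsed solution [4] has such a separation.

## 4 Dependence on Data

We now drop Assumption 2 and consider all critical points. A point is *critical* if its backpropagated gradient vanishes or its Clarke subdifferential contains zero. Let $\beta=\|X^\top Y\|_F/n\in[0,1]$. For whitened inputs, $\beta^2$ is the fraction of $\|Y\|_F^2$ explained by least squares.

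**Theorem 6.** *Let $\phi$ be a rectifier and $L\ge3$.*

*(i) For any dataset, any widths and any $\mu>0$, every non-zero critical point of $\mathcal L_\mu$ satisfies*

$$4^{L-3}\,\frac{\mu^{L+1}}{\alpha_1^2}\ \le\ \lambda_K\ \le\ \lambda_1\ \le\ \frac L{(4\mu)^{L-1}}.$$

*(ii) For all $\beta_0,\delta>0$ there are $C_0,c_0>0$ with the following property. If $\beta\ge\beta_0$, $K\ge C_0$, the hidden widths are at least $C_0K$, and $\mu\le K^{-1/L-\delta}$, then $\min\mathcal L_\mu\le\mathcal L_\mu(0)-c_0$. In particular, (i) applies to every global minimizer.*

Take $\alpha_1=O(1/K)$ and $\mu=K^{-1/L-\delta}$. The two bounds in (i) are then of order $K^{1-1/L-(L+1)\delta}$ and $K^{1-1/L+(L-1)\delta}$. As $\delta\to0$ we recover the exponent in (2). This holds for noisy data of any sample size, and at whichever non-zero critical point training reaches.

**Dependence on labels.** The largest proportion $\alpha_1$ is Schur-convex in the class proportions, while $K_{\rm eff}$ is Schur-concave. Moving samples from a rarer class to a more common one therefore never lowers (1) and always lowers $K_{\rm eff}$. For whitened, realizable data, and up to logarithmic factors, the sharpness is as follows.

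| Class proportions | Linear | ReLU, $L\ge3$ |
|---|---|---|
| equal | $K^{-(1-1/L)}$ | $K^{1-1/L}$ |
| $\alpha_1=1-K^{-s}$, the rest equal, $0<s\le1$ | $1$ | $K^{(1-s)(1-1/L)}$ |
| $\alpha_c\propto c^{-s}$, $1<s<2$ | $1$ | $K^{(2-s)(1-1/L)}$ |
| $\alpha_c\propto c^{-s}$, $s\ge2$ | $1$ | $1$ |

In the nonlinear network, simpler label distributions are flatter. This is the direction reported in [2].

**Dependence on dataset size.** For fixed class proportions and $\kappa$, the bounds of Theorem 3 do not involve $n$. For long-tailed data, larger samples contain more classes. If class $c$ has $\lfloor(K/c)^s\rfloor$ samples with $1<s<2$, then $n\asymp K^s$ and $K_{\rm eff}\asymp n^{2/s-1}$. The ReLU sharpness is then $\tilde\Theta(n^{(2/s-1)(1-1/L)})$, while (1) stays bounded.

**Dependence on depth.** By Theorems 2 and 3, the reversal for ReLU occurs exactly between two and three layers. Beyond that, the exponent $1-1/L$ increases with depth.

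**Dependence on features.** Anisotropy enters Theorem 3 only through $\kappa$. A condition number of $K^{o(1)}$ changes none of the exponents.

**Limitations.** Theorem 3 determines exponents as $K$ grows. It does not order two ten-class datasets, and it does not contradict the Tanh experiment of [11], which also uses no weight decay. We do not prove that training from a random initialization reaches an $\omega$-optimal point, or that it avoids the origin in Theorem 6. Flat ReLU interpolants still exist (Appendix B.2), but for equal classes their norm is polynomially larger. For activations other than rectifiers, the exact exponent within $[1-2/(L-1),\,1]$ remains open. All results concern the MSE loss.

## A Omitted Proofs

A bar denotes division by $\sqrt n$. Thus $\|\bar X\|_2=\|\bar Y\|_F=1$, and the singular values of $\bar Y$ are $\sqrt{\alpha_c}$. We use $\langle A,B\rangle\le\|A\|_2\|B\|_*$ and $\|AB\|_*\le\|A\|_F\|B\|_F$ freely.

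### A.1 Bounds on the eigenvalues

**Proof of Lemma 1.** Since $|\phi(t)|\le|t|$ and $\|\bar X\|_2=1$, induction gives

$$\|\bar H_\ell\|_F\le R_1\cdots R_\ell\qquad(1\le\ell<L).\tag{6}$$

Put $H=\bar H_{L-1}$. The block of $G$ belonging to $W_L$ is $I_K\otimes H^\top H$. By Cauchy interlacing, $\lambda_{jK}\ge\sigma_j^2(H)$.

*Inequality (3).* From $\bar F=HW_L^\top$ we get $\nu\le\|H\|_FR_L$. Assumption 1 gives $\phi(t)^2\le t\phi(t)$. Summing this over all entries of the last hidden layer,

$$\|H\|_F^2\le\langle H,\bar H_{L-2}W_{L-1}^\top\rangle\le\|H\|_2\,\|\bar H_{L-2}\|_F\,R_{L-1}\le\|H\|_2\,R_1\cdots R_{L-1}.$$

The last step applies (6) at $\ell=L-2$, which is where $L\ge3$ is needed. Hence $\|H\|_2\ge\nu^2/(R_L^2R_1\cdots R_{L-1})$, and squaring gives (3).

*Inequality (5).* Let $H'$ be the best approximation of $H$ of rank at most $j-1$. By the Eckart–Young theorem,

$$\sum_{c\ge j}\sigma_c^2(\bar F)\le\|(H-H')W_L^\top\|_F^2\le\sigma_j^2(H)R_L^2.$$

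*Inequality (4).* Let $S_{\ell,i}$ be the derivative of the output at $x_i$ with respect to the pre-activations of layer $\ell$. Then $S_{L,i}=I_K$, and $\|S_{\ell,i}\|_F\le\Lambda^{L-\ell}R_{\ell+1}\cdots R_L$ for $\ell<L$. The block $J_\ell$ of the Jacobian maps $V$ to $(S_{\ell,i}Vh_{\ell-1,i})_i$, where the $h_{\ell-1,i}$ are the rows of $H_{\ell-1}$. Since $JJ^\top=\sum_\ell J_\ell J_\ell^\top$, at any depth we have

$$\lambda_1\le\sum_\ell\max_i\|S_{\ell,i}\|_2^2\,\|\bar H_{\ell-1}\|_2^2,\qquad\operatorname{tr}G\le\sum_\ell\max_i\|S_{\ell,i}\|_F^2\,\|\bar H_{\ell-1}\|_F^2.\tag{7}$$

Insert (6), $\|\bar X\|_2=1$, $\|\bar X\|_F^2\le d$ and $\|I_K\|_F^2=K$. Then use $\lambda_j\le\min\{\lambda_1,\operatorname{tr}G/j\}$. ∎

**Proof of Theorem 2.** Let $D=\operatorname{diag}(\alpha)$, $N=\operatorname{tr}D^{1/2}$ and $O=\bar YD^{-1/2}$. The columns of $O$ are orthonormal and non-negative, with disjoint supports. Whitening and Assumption 2 give $MM^\top=D$. So $W_1=D^{-1/4}M$, $W_2=D^{1/4}$ is an interpolant with $Q=2N$.

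Take any interpolant and put $H=\bar H_1$. Then $\langle OW_2,H\rangle=\langle O,\bar Y\rangle=N$. Each column of $H$ has norm at most that of the corresponding row of $W_1$. Therefore

$$0\le\|H-OW_2\|_F^2=\|H\|_F^2+\|W_2\|_F^2-2N\le Q-2N.$$

At minimum norm, all of these are equalities. So $H=OW_2$, and each column of $H$ has the same norm as its row of $W_1$. From $HW_2^\top=\bar Y$ we get $W_2W_2^\top=D^{1/2}$. Thus $\|H\|_2^2=\|W_2\|_2^2=\sqrt{\alpha_1}$, and (7) gives $\lambda_1\le2\sqrt{\alpha_1}$.

For the converse, $H\ge0$ implies $W_2\ge0$. The rows of $W_2$ are orthogonal, so their supports are disjoint. Let $V$ consist of the incoming and outgoing weights of the neurons in the support of the first row, with zeros elsewhere. Then $\|V\|^2=2\sqrt{\alpha_1}$. Since $t\phi'(t)=\phi(t)$, we have $JV=2Ye_1e_1^\top$. The Rayleigh quotient of $G$ at $V$ is $4\alpha_1/(2\sqrt{\alpha_1})=2\sqrt{\alpha_1}$. ∎

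### A.2 Networks that pass through short codes

Let $\psi_j$ be the orthonormal Hermite polynomials of the standard Gaussian, and write $\phi=\sum_j\hat\phi_j\psi_j$. For unit vectors $z,z'$ and $w\sim\mathcal N(0,I)$, we use the standard identity (see [3])

$$\mathbb E\,\psi_j(w\cdot z)\psi_k(w\cdot z')=\mathbf 1_{j=k}\,(z\cdot z')^j.\tag{8}$$

A polynomial with $|\phi(t)|\le|t|$ would be linear. So $\tau_q:=\sum_{j\ge q}\hat\phi_j^2$ lies in $(0,1]$ for every $q$. For a rectifier and even $j\ge2$,

$$\hat\phi_j^2=(1-a)^2\,\frac{((j-3)!!)^2}{2\pi\,j!}\asymp j^{-5/2}.$$

We also use the matrix Chernoff bound [14]. If $A_1,\dots,A_m$ are independent positive semidefinite $k\times k$ matrices with $\|A_j\|_2\le u$ and $\sum_j\mathbb EA_j\succeq sI$, then

$$\mathbb P\Big(\lambda_{\min}\Big(\sum_jA_j\Big)\le s/2\Big)\le k\,e^{-s/(8u)}.\tag{9}$$

Combining (8), Gershgorin's theorem and (9) to condition random features is a known technique; see, for example, [8].

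**Lemma 7.** *Let $q\ge1$ be an integer and $r=\lceil4(2K)^{2/q}\ln K\rceil$. There are unit vectors $z_1,\dots,z_K\in\mathbb R^r$ such that, for every $j\ge q$, the matrix $[(z_c\cdot z_{c'})^j]_{c,c'}$ has its eigenvalues in $[1/2,3/2]$. This remains true after deleting vectors or changing their signs.*

*Proof.* Put $\eta=(2K)^{-1/q}$ and draw the vectors independently and uniformly from $\{\pm r^{-1/2}\}^r$. By Hoeffding's inequality, a given pair has $|z_c\cdot z_{c'}|>\eta$ with probability at most $2e^{-r\eta^2/2}\le2K^{-2}$. So some draw has no such pair. For that draw, the absolute off-diagonal row sums are at most $K\eta^q=1/2$, and Gershgorin's theorem applies. ∎

If $Z$ has rows $\pm z_c$ with independent uniform signs, then

$$\mathbb E\,ZZ^\top=I.\tag{10}$$

**Lemma 8.** *Let $L\ge3$, $T\in\mathbb R^{r\times d}$ and $B\in\mathbb R^{m\times r}$, and let $t_1,\dots,t_{L-1}>0$ have product one. For every integer $p\ge1$ there are weights $W_1,\dots,W_{L-1}$, with hidden widths $2pr,\dots,2pr,m$, such that*

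$$R_1^2=2t_1^2\|T\|_F^2,\qquad R_\ell^2=4r\,t_\ell^2/\gamma^2\ \ (1<\ell<L-1),\qquad R_{L-1}^2=2t_{L-1}^2\|B\|_F^2/\gamma^2.$$

*The last hidden layer depends on $x$ only through $Tx$, vanishes when $Tx=0$, and tends to $\phi(BTx)$ as $p\to\infty$. For a rectifier it equals $\phi(BTx)$ already at $p=1$.*

In particular, for every $p$,

$$\prod_{\ell<L}R_\ell^2=(4/\gamma^2)^{L-2}\,r^{L-3}\,\|T\|_F^2\|B\|_F^2.\tag{11}$$

*Proof.* Let $P\in\mathbb R^{2pr\times r}$ stack $p$ copies of $p^{-1/2}I_r$ and $p$ copies of $-p^{-1/2}I_r$, so that $P^\top P=2I$. Set

$$W_1=t_1PT,\qquad W_\ell=t_\ell\gamma^{-1}PP^\top\ \ (1<\ell<L-1),\qquad W_{L-1}=t_{L-1}\gamma^{-1}BP^\top.$$

These have the stated norms. Define

$$\iota(v)=\gamma^{-1}P^\top\phi(Pv)=\gamma^{-1}\sqrt p\,\big(\phi(v/\sqrt p)-\phi(-v/\sqrt p)\big).$$

The pre-activations of layer $\ell\le L-2$ are $Pv_\ell$, where $v_1=t_1Tx$ and $v_\ell=t_\ell\,\iota(v_{\ell-1})$. Those of layer $L-1$ are $t_{L-1}B\,\iota(v_{L-2})$. By Assumption 1, $\iota(0)=0$ and $\iota$ tends to the identity uniformly on bounded sets. For a rectifier, $\iota$ is the identity. ∎

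**Proof of Proposition 4.** Fix $q$, let $r$ be as in Lemma 7, and put

$$\tau=\tau_q,\qquad b=4r+8\ln(32K/\tau),\qquad m_0=\lceil32\,b\ln(2K)/\tau\rceil.$$

*Grouping the classes.* Order the classes by decreasing $\|M_c\|$, and group those in positions $2^g,\dots,2^{g+1}-1$, for $g=0,1,\dots$. There are at most $1+\log_2K$ groups. Group $g$ has $k\le2^g$ classes, each with $\|M_c\|\le2^{-g}\sum_{c'}\|M_{c'}\|$. If $M_{(g)}$ collects its rows of $M$, then

$$k\,\|M_{(g)}\|_F^2\le\kappa K_{\rm eff}.\tag{12}$$

For each group we build a subnetwork that outputs the label on the samples of that group, and zero on all other samples.

*Encoding.* Let $Z\in\mathbb R^{k\times r}$ hold $k$ of the codes from Lemma 7. By (10), we can choose their signs so that $T=Z^\top M_{(g)}$ has $\|T\|_F\le\|M_{(g)}\|_F$. Denote the signed codes again by $z_c$. By Assumption 2, $Tx_i=z_c$ if $x_i$ belongs to a class $c$ of the group, and $Tx_i=0$ otherwise.

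*Decoding.* Let $w\sim\mathcal N(0,I_r)$ and $v(w)=\phi(Zw)$. Entrywise powers of $ZZ^\top$ are positive semidefinite, so (8) and Lemma 7 give

$$\mathbb E\,v(w)v(w)^\top=\sum_j\hat\phi_j^2\,[(z_c\cdot z_{c'})^j]_{c,c'}\succeq\tfrac\tau2I.$$

Let $\tilde w=w\,\mathbf 1\{\|w\|^2\le b\}$. For $s>b$ we have $s\le8e^{s/4-b/8}$, and $\mathbb Ee^{\|w\|^2/4}=2^{r/2}$. Hence

$$\mathbb E\big[\|w\|^2\mathbf 1\{\|w\|^2>b\}\big]\le8\cdot2^{r/2}e^{-b/8}\le\tau/(4K).$$

Since $\|v(w)\|^2\le k\|w\|^2$, it follows that $\mathbb E\,v(\tilde w)v(\tilde w)^\top\succeq\frac\tau4I$ and $\|v(\tilde w)\|^2\le kb$.

Let the rows of $B$ be $m=km_0$ independent copies of $\tilde w$. Apply (9) with $s=m\tau/4$ and $u=kb$. The failure probability is at most $ke^{-m_0\tau/(32b)}\le1/2$. So there is a $B$ for which $\Phi=\phi(ZB^\top)$ satisfies

$$\lambda_{\min}(\Phi\Phi^\top)\ge m\tau/8,\qquad\|B\|_F^2\le km_0b.$$

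*Assembling the subnetwork.* Apply Lemma 8, choosing the $t_\ell$ so that $R_1=\dots=R_{L-1}$. By (11) and (12),

$$\prod_{\ell<L}R_\ell^2\le\rho_0\,\kappa K_{\rm eff},\qquad\rho_0:=(4/\gamma^2)^{L-2}r^{L-3}m_0b\ \ge1.$$

Let $\Phi'\in\mathbb R^{k\times m}$ hold the actual last hidden features of the $k$ classes. For large $p$ we have $\lambda_{\min}(\Phi'\Phi'^\top)\ge m\tau/16$, and $p=1$ suffices for a rectifier. Take $W_L^\top=\Phi'^\dagger$ on the outputs of the group, and zero on the other outputs. The subnetwork then has exactly the required values, and $R_L^2\le16k/(m\tau)\le1$.

Its squared norm is therefore at most $L(\rho_0\kappa K_{\rm eff})^{1/(L-1)}$. For a rectifier, homogeneity lets us equalize all $L$ layers without changing the function. This gives $L(\rho_0\kappa K_{\rm eff})^{1/L}$ instead.

*Combining the groups.* Run the subnetworks in parallel, add their outputs, and pad with zero neurons. The result interpolates. Squared norms add, which costs a factor of at most $1+\log_2K$.

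*Choosing $q$.* For fixed $q$, we have $r,b=O_q(K^{2/q}\log K)$ and $m_0=O_q(K^{2/q}\log^2K)$. So $\rho_0=O_q(K^{2(L-1)/q}\log^LK)$. Since $q$ is arbitrary, choosing it best for each $K$ gives $\rho_0=K^{o(1)}$.

For a rectifier, take $q=\lceil\log_2(2K)\rceil$. Then $r,b=O(\log K)$, $1/\tau=O(\log^{5/2}K)$ and $m_0=O(\log^{9/2}K)$. Thus $\rho_0=O(\log^{L+5/2}K)$, and $\rho_0^{1/L}=O(\log^2K)$. The widths used are at most $\max\{Km_0,\,2r(1+\log_2K)\}=O(K\log^5K)$. ∎

### A.3 Deep networks

**Proof of Theorem 3.** For an $\omega$-optimal point,

$$\|\bar F-\bar Y\|_*\le\sqrt K\,\|\bar F-\bar Y\|_F=\sqrt{2K\mathcal L}\le\tfrac12\sqrt{K_{\rm eff}}.$$

So $\nu\ge\frac12\sqrt{K_{\rm eff}}$, and Lemma 1 gives

$$\frac{K_{\rm eff}^2}{16\,(\omega Q_*)^{L+1}}\le\lambda_K\le\lambda_1\le(\Lambda^2\omega Q_*)^{L-1}.$$

Substitute Proposition 4. For a rectifier, both exponents of $K_{\rm eff}$ equal $1-1/L$. In general they are $2-\frac{L+1}{L-1}=1-\frac2{L-1}$ and $1$. Every exponent of $\kappa$ is at most $2$ in absolute value. ∎

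**Proof of Corollary 5.** Here $Q=Q_*=\tilde O(K^{1/L})$, so (4) gives $\lambda_j=\tilde O(K^{2-1/L}/j)$. The claim for $j\le K$ is Theorem 3. Since $F=Y$, inequality (5) at index $\lceil K/2\rceil$ gives $\lambda_j\ge1/(2Q_*)$ for all $j\le K^2/2$. This matches the upper bound when $j\ge\varepsilon K^2$. ∎

**Proof of Theorem 6.** *Part (i).* The output is positively homogeneous of degree one in each $W_\ell$. Wherever $\mathcal L$ is differentiable, this gives

$$\langle\nabla_{W_\ell}\mathcal L,W_\ell\rangle=\langle\bar F-\bar Y,\bar F\rangle.$$

The identity passes to Clarke subgradients by limits and convex combinations. It holds for backpropagated gradients because $t\phi'(t)=\phi(t)$.

At a non-zero critical point, all layers therefore have the same norm $R>0$, with $\mu R^2=\langle\bar Y-\bar F,\bar F\rangle$. We bound this quantity in two ways:

$$\mu R^2\le\|\bar F\|_F-\|\bar F\|_F^2\le\tfrac14,\qquad\mu R^2\le\langle\bar Y,\bar F\rangle\le\sqrt{\alpha_1}\,\nu.$$

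By (3), and since $L\ge3$,

$$\lambda_K\ge\frac{\nu^4}{R^{2L+2}}\ge\frac{\mu^4}{\alpha_1^2R^{2(L-3)}}\ge\frac{\mu^4(4\mu)^{L-3}}{\alpha_1^2}.$$

By (4), $\lambda_1\le LR^{2L-2}\le L(4\mu)^{1-L}$.

*Part (ii).* We build a random network whose expected objective is below $\mathcal L_\mu(0)=1/2$ by a constant. Let $c_i$ be the class of $x_i$, and let $\operatorname{av}$ denote the average over $i$. Put $A=Y^\top X/(n\beta)$ and $u_i=Ax_i$. Then

$$\|A\|_F=1,\qquad\operatorname{av}\|u_i\|^2\le1,\qquad\operatorname{av}(u_i)_{c_i}=\beta.$$

Fix an even $q\ge4$ with $2/q<\delta$. Let $Z$ have as rows the $K$ codes of Lemma 7 with independent random signs, again written $z_c$. Put $T=Z^\top A$ and $v_i=Tx_i$. Let $\hat v_i=v_i/\|v_i\|$, chosen as any unit vector if $v_i=0$. By (10),

$$\mathbb E\|T\|_F^2=1,\qquad\mathbb E\operatorname{av}\|v_i\|^2\le1,\qquad\mathbb E\operatorname{av}\,v_i\cdot z_{c_i}=\beta.$$

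Let $B$ have $m=\lceil2K(2q+1)/\hat\phi_q^2\rceil$ independent standard Gaussian rows $w_j$, independent of $Z$. Define

$$U_{cj}=\frac{\psi_q(w_j\cdot z_c)}{m\hat\phi_q},\qquad g(x)=U\phi(BTx).$$

Homogeneity and (8) give $\mathbb E[g_c(x_i)\mid Z]=\|v_i\|(\hat v_i\cdot z_c)^q$.

*Correlation with the labels.* Since $q$ is even, Hölder's inequality gives

$$\beta\le\big(\mathbb E\operatorname{av}\|v_i\|(\hat v_i\cdot z_{c_i})^q\big)^{1/q}\big(\mathbb E\operatorname{av}\|v_i\|\big)^{1-1/q}.$$

The last factor is at most one. Hence $\mathbb E\operatorname{av}g_{c_i}(x_i)\ge\beta_0^q$.

*Second moment.* The Gram matrix of the tensors $z_c^{\otimes q}$ has norm at most $3/2$, so $\sum_c(\hat v_i\cdot z_c)^{2q}\le3/2$.

For the variance, the recurrence $s\psi_q(s)=\sqrt{q+1}\,\psi_{q+1}(s)+\sqrt q\,\psi_{q-1}(s)$ shows that $\mathbb E\,s^2\psi_q(s)^2=2q+1$ for standard Gaussian $s$. Splitting $v_i$ into its components along and orthogonal to $z_c$,

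$$\mathbb E_w\big[\phi(w\cdot v_i)^2\psi_q(w\cdot z_c)^2\big]\le\mathbb E_w\big[(w\cdot v_i)^2\psi_q(w\cdot z_c)^2\big]\le(2q+1)\|v_i\|^2.$$

Adding the squared means and the variances of the $K$ outputs,

$$\mathbb E\big[\|g(x_i)\|^2\mid Z\big]\le\Big(\frac32+\frac{K(2q+1)}{m\hat\phi_q^2}\Big)\|v_i\|^2\le2\|v_i\|^2.$$

With $t=\beta_0^q/2$, the predictor $tg$ therefore has

$$\mathbb E\mathcal L\le\tfrac12-t\beta_0^q+t^2=\tfrac12-t^2.$$

*Norm.* Lemma 8 with $p=1$ and $W_L=tU$ realizes $tg$ exactly, with widths $2r$ and $m$, both $O_q(K)$. We have $\mathbb E\|B\|_F^2=mr$ and $\mathbb E\|U\|_F^2=K/(m\hat\phi_q^2)\le1$. Rescale the layers by deterministic positive factors with product one, so that their expected squared norms are equal. Since $\gamma\ge1$ and $t\le1$,

$$\mathbb EQ\le L\big((4r)^{L-2}m\big)^{1/L}=O_q\big(K^{1/L+2/q}\log K\big).$$

As $\mu\le K^{-1/L-\delta}$ and $2/q<\delta$, we have $\mu\,\mathbb EQ\le t^2$ for large $K$. Then $\mathbb E\mathcal L_\mu\le\frac12-\frac{t^2}2$, and some realization does at least as well. Take $c_0=t^2/2$. Global minimizers exist by coercivity, are Clarke critical, and are now seen to be non-zero. ∎

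## B Other Results

### B.1 Biases

**Proposition 9.** *Suppose $\phi$ is also non-decreasing and $1$-Lipschitz, and $K_{\rm eff}\ge4$. Allow arbitrary unpenalized biases in every layer. The lower bounds of Theorem 3 hold for every interpolant with $Q\le\omega Q_*$, where $Q_*$ is the bias-free minimum.*

Biases can only lower the minimum norm, so this includes the minimum-norm interpolants of the model with biases.

*Proof.* Let $\Pi$ subtract the mean over samples. For $u,v\in\mathbb R^n$,

$$\langle\Pi u,\Pi v\rangle=\frac1{2n}\sum_{i,j}(u_i-u_j)(v_i-v_j).$$

All difference quotients of $\phi$ lie in $[0,1]$. So $\|\Pi\phi(u)\|^2\le\langle\Pi\phi(u),\Pi u\rangle\le\|\Pi u\|^2$.

Since $\Pi$ removes the biases, the proofs of (6) and (3) apply to the matrices $\Pi\bar H_\ell$. They give

$$\lambda_K\ge\|\bar H_{L-1}\|_2^2\ge\|\Pi\bar H_{L-1}\|_2^2\ge\|\Pi\bar Y\|_*^4/Q^{L+1}.$$

The matrix $\bar Y-\Pi\bar Y$ has rank one and norm at most one. Hence $\|\Pi\bar Y\|_*\ge\sqrt{K_{\rm eff}}-1\ge\frac12\sqrt{K_{\rm eff}}$, and we conclude as in Theorem 3. ∎

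### B.2 The linear solution inside a ReLU network

For whitened inputs under Assumption 2, let $D=\operatorname{diag}(\alpha)$, $W_1=D^{1/(2L)-1/2}M$ and $W_\ell=D^{1/(2L)}$ for $\ell\ge2$. All pre-activations are non-negative, so this balanced linear solution is also a ReLU interpolant. By (7), it has $\lambda_1\le L\alpha_1^{1-1/L}$.

Its squared norm is $L\sum_c\alpha_c^{1/L}$. For equal classes this is $LK^{1-1/L}$, against $Q_*=\tilde O(K^{1/L})$ when $L\ge3$. Weight decay thus prefers solutions whose squared norm is smaller by a factor of about $K^{1-2/L}$, and whose sharpness is larger by a factor of about $K^{2-2/L}$.
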